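# Finding Distance-based Outliers in Three Scans: A Short Proof of the Expected Memory Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite metric dataset, an *outlier* is an object that has fewer than $k$ objects within distance $r$. Tao, Xiao and Zhou bounded the expected memory with which all outliers can be found in three scans, when the dataset is stored in random order. Their proof partitions the data around a random sample, separates good partitions from bad ones, and accounts for three types of retained objects.

This paper proves the same bound, under the same assumptions, without partitions. An object is retained for verification exactly when the sample misses one fixed set, its *witnesses*. The bound then follows from the fact that $x^s$ has slope at most $s$ on $[0,1]$. A separate short argument improves the last term of the bound, so that it never exceeds the number of sparse objects, whatever the sample size.

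**General Terms:** Algorithms, Theory

**Keywords:** Outlier, Metric Data, Random Sampling

## 1. INTRODUCTION

In many applications the records of interest are the few that resemble almost no others, such as the readings of a faulty sensor. Knorr and Ng [8] made this notion precise using distances alone. Their definition therefore applies to strings and images as readily as to points.

When the data reside on disk, one scan can test every object held in memory. The difficulty is to reduce the suspects to a set that fits there. Tao, Xiao and Zhou [10] showed how to do so with a random sample. Their main theoretical result, Corollary 1 of [10], bounds the memory that this takes, and is the subject of the present paper.

### 1.1 Problem Formulation

The input is a set $R$ of $n$ objects with a metric $d$, a radius $r>0$, and an integer $k\in[1,n]$.

**DEFINITION 1.** *The **neighbors** of $o\in R$ are the objects within distance $r$ of $o$, including $o$. If there are fewer than $k$ of them, $o$ is an **outlier**.*

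**DEFINITION 2.** *The **ball** $B(o)$ is the set of objects within distance $r/2$ of $o$. We call $o$ **dense** if $|B(o)|\ge k$, and **sparse** otherwise. The number of dense objects is $n_{dense}$.*

As in [10], $R$ is stored in uniformly random order, and nothing is known about the objects except their distances. The *memory consumption* of an algorithm is the largest number of objects it holds at one time, apart from a one-page input buffer. Each held object may carry a counter.

For a sample size $s\in[1,n]$, the bound of [10] is

$$
s+\sum_{o\in R}\Big(1-\frac{|B(o)|}{n}\Big)^{s}+(k-1)\,s\,\Big(1-\frac{n_{dense}}{n}\Big). \tag{1}
$$

Corollary 1 of [10] says that three scans are expected to suffice when this many objects fit in $m-1$ of the $m$ memory pages. Its proof shows what this means: Formula 1 bounds the *expected* memory consumption of an exact three-scan algorithm. Neither that proof nor ours bounds the consumption by Formula 1 for every sample.

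### 1.2 Contributions and Paper Organization

Our main contribution is a proof of this result from one probability estimate and one elementary inequality. It uses no lemma of [10] and no outside theorem. As a by-product, we obtain a sharper bound under the same assumptions.

Section 2 identifies the part of the earlier proof that can be removed. Section 3 gives the new proof, all of which is in Section 3.1. Section 4 derives the sharper bound. Section 5 discusses earlier work and the ideas taken from it, and Section 6 concludes.

## 2. THE PRICE OF PARTITIONING

The argument of [10] assigns each object to its nearest sample, provided that this sample is within distance $r/2$, and breaks ties at random. The partition of a sample is *good* if the sample is dense, and *bad* otherwise. Members of good partitions are discarded. We call this the *partition rule*.

Three types of objects remain in memory: the samples, the objects in no partition, and the members of bad partitions. Each type supplies one term of Formula 1. The second is counted with an $n\times n^s$ array, and the third through the expected number of bad partitions.

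The array can be replaced by the standard missing-mass calculation (see, e.g., [4]). This gives the simplest proof we know how to assemble from earlier work. That proof still needs the partitions, their classification, and two separate expectations.

These steps arise because an object is allowed to consult only its nearest sample. The restriction also wastes memory. To see this, let $3\le k<n$ and $s\ge2$, and take $n-1$ objects at mutual distance $r/2$. Add an object $z$ at distance $r/3$ from $k-2$ of them and $2r/3$ from the others. All nonzero distances lie in $[r/3,\,2r/3]$, so this is a metric, and only $z$ is sparse.

Let the first $s$ objects be the samples. Each of the $k-2$ objects near $z$ falls into a bad partition whenever $z$ is sampled and the object itself is not. Besides the samples, the partition rule thus retains on average at least

$$
(k-2)\,\frac{s(n-s)}{n(n-1)} \tag{2}
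$$

objects. Yet any sample other than $z$ would have shown that none of these objects is an outlier.

## 3. THE WITNESS ARGUMENT

We let every object consult all the samples.

### 3.1 Proof of the Memory Bound

A **witness** of $o$ is a dense object in $B(o)$. Let $w(o)$ be the number of witnesses of $o$. The witnesses depend on the dataset but not on its order. The algorithm is as follows.

- **Scan 1.** Keep the first $s$ objects as *samples*, and count the objects in their balls to learn which samples are dense.
- **Scan 2.** Keep as a *candidate* each object that has no witness among the samples.
- **Scan 3.** Count the neighbors of every candidate, and report the candidates with fewer than $k$.

**LEMMA 1.** *The algorithm always reports exactly the outliers. If $R$ is in uniformly random order, its expected memory consumption is at most*

$$
s+\sum_{o\in R}\Big(1-\frac{w(o)}{n}\Big)^{s}. \tag{3}
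$$

PROOF. If $o$ has a witness $c$, the $k$ or more objects of $B(c)$ all lie within $r/2+r/2=r$ of $o$. Hence an outlier has no witness and becomes a candidate, and Scan 3 tests each candidate exactly.

The memory holds only the $s$ samples and the candidates. An object $o$ is a candidate exactly when all samples miss its witnesses. Given that the earlier samples missed them, the next does so with probability at most $1-w(o)/n$. Thus $o$ is a candidate with probability at most $(1-w(o)/n)^s$. Summing over $o$ gives Formula 3. $\square$

The result of Tao, Xiao and Zhou is now a deterministic comparison of two sums.

**THEOREM 1** ([10, Corollary 1]). *For any metric dataset $R$ stored in uniformly random order and any $s\in[1,n]$, all outliers can be found in three scans, with expected memory consumption at most Formula 1.*

PROOF. Since $x^s$ has slope at most $s$ on $[0,1]$, and $w(o)\le|B(o)|$,

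$$
\Big(1-\frac{w(o)}{n}\Big)^{s}\le\Big(1-\frac{|B(o)|}{n}\Big)^{s}+\frac{s}{n}\,\big(|B(o)|-w(o)\big). \tag{4}
$$

The difference $|B(o)|-w(o)$ is the number of sparse objects in $B(o)$. By the symmetry of $d$, each sparse object lies in $B(o)$ for at most $k-1$ objects $o$. The differences therefore total at most $(k-1)(n-n_{dense})$. Summing Inequality 4 over $o$ shows that Formula 3 is at most Formula 1. $\square$

### 3.2 Recovering the Original Setting

The proof is complete. Two remarks confirm that nothing in the original statement has been lost.

**Sampling with replacement.** The algorithm of [10] also uses the first $s$ objects, but its analysis assumes $s$ independent uniform draws. Our proof covers both schemes. If independent samples are supplied in advance, each misses the witnesses of $o$ with probability exactly $1-w(o)/n$. The sum in Formula 3 is then exactly the expected number of candidates.

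**The partition rule.** Formula 1 also follows for the original algorithm. If that algorithm retains an object $o$ other than a sample, then $B(o)$ contains either no sample or a sparse sample. The two terms on the right of Inequality 4 bound the probabilities of these two events, the second by a union bound. The same summation applies.

## 4. A SHARPER BOUND

The last term of Formula 1 grows linearly with $s$, although an extra sample can never create a candidate in our algorithm. Using concavity in place of the slope bound removes this linear growth.

**THEOREM 2.** *Under the assumptions of Theorem 1, the expected memory consumption of the algorithm in Section 3.1 is at most*

$$
s+\sum_{o\in R}\Big(1-\frac{|B(o)|}{n}\Big)^{s}+(n-n_{dense})\Big[1-\Big(1-\frac{k-1}{n}\Big)^{s}\Big]. \tag{5}
$$

PROOF. If $k=1$, every object is dense, and Formulas 3 and 5 coincide. So let $k\ge2$, and put

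$$
f(x)=1-(1-x/n)^s,\qquad \lambda=\frac{f(k-1)}{k-1}.
$$

Write $a(o)=|B(o)|$. By Lemma 1, it suffices to show that

$$
\sum_{o\in R}\big[f(a(o))-f(w(o))\big]\le(n-n_{dense})\,f(k-1). \tag{6}
$$

On $[0,n]$, the function $f$ is increasing and concave, with $f(0)=0$. Hence $f(y)\ge (y/x)f(x)$ whenever $0\le y\le x\le n$ and $x>0$.

If $o$ is dense, then $a(o)$ is at least both $w(o)$ and $k-1$, so

$$
f(a(o))-f(w(o))\le\big(a(o)-w(o)\big)\frac{f(a(o))}{a(o)}\le\lambda\,\big(a(o)-w(o)\big).
$$

If $o$ is sparse, then $w(o)\le a(o)\le k-1$, so

$$
f(a(o))-f(w(o))\le f(k-1)-\lambda\,w(o).
$$

The sum of $a(o)-w(o)$ over dense $o$ equals the sum of $w(o)$ over sparse $o$, because both count the pairs of one dense and one sparse object within distance $r/2$. When we add the inequalities above, the terms in $\lambda$ therefore cancel, leaving Inequality 6. $\square$

By Bernoulli's inequality, the bracket in Formula 5 is at most $\min\{1,\,(k-1)s/n\}$. So Formula 5 never exceeds Formula 1, and its last term never exceeds the number of sparse objects.

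Inequality 6 can hold with equality. This happens when $R$ consists of clusters of diameter at most $r/2$, lying more than $r/2$ apart, each with at least $k-1$ objects. Dense objects then have $w(o)=a(o)$, while sparse objects have $w(o)=0$ and $a(o)=k-1$.

The partition rule does not satisfy the sharper bound. On the dataset of Section 2, Formula 5 equals $s+1+(n-k+1)/n^s$, which is below $s+2$. For $n=10^6$, $k=1000$ and $s=3000$, however, Formula 2 exceeds $2.9$.

## 5. RELATED WORK

The closest work is that of Tao, Xiao and Zhou [10]. Theorem 1 is their result. We also take from them the three-scan schedule, the use of the first $s$ objects as samples, the triangle-inequality argument at radius $r/2$, and the use of the limit $k-1$ on a sparse ball. What we add is the analysis through witness counts, which makes partitions unnecessary, and Theorem 2. We know of no other published proof of Formula 1.

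Pruning by dense regions goes back at least to the cell-based method of Knorr and Ng [8] for Euclidean data. For general metrics, DOLPHIN, due to Angiulli and Fassetti [3], works in two scans with an in-memory index. It too discards objects lying close enough to a known non-outlier. Amagata, Onizuka and Hara [2] filter non-outliers with a proximity graph, in a setting where the data fit in memory.

Our definitions have counterparts in clustering. In the language of DBSCAN [5], with radius $r/2$ and threshold $k$, a dense object is a core point, and an object is directly density-reachable from each of its witnesses. Jang and Jiang [7] accelerate DBSCAN by testing only a sample of the points for the core property.

The probability estimate in Lemma 1 is standard. Counting the points that a random set fails to cover is the basis of the classical bound on dominating sets [1, Chapter 1]. The same calculation gives the expected missing mass, a quantity going back to Good [6] and studied in metric spaces by Berend and Kontorovich [4] and by Maurer [9]. Applied to balls, it yields only the second term of Formula 1. Applied to witness sets, it accounts for all the candidates at once.

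## 6. CONCLUSIONS AND FUTURE WORK

For a metric dataset in random order, the expected-memory bound of Tao, Xiao and Zhou follows from a single question about each object: does the sample contain one of its witnesses? Formula 1 is a linear estimate of the resulting sum, and concavity gives the sharper Formula 5.

Both bounds concern the mean. Since a real buffer has a fixed size, it would be useful to determine when the number of candidates is concentrated around that mean. Another question is whether a nearly optimal $s$ can be chosen during the first scan.
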